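# Scalable Kernel Clustering without Positive Definiteness: Near-Optimal Rates for Approximate Kernel *k*-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate kernel *k*-means divides $n$ points into $C$ clusters using only $m$ randomly sampled columns of the kernel matrix. For a bounded positive semi-definite kernel, the sampling changes the clustering error by $O(Cn/m)$. For indefinite kernels the method can fail completely. We show that the same columns suffice for every symmetric kernel, provided the cluster centers are computed differently. We estimate the errors of all partitions simultaneously to within $\tilde O(\gamma Cn/m)$, where $\gamma$ is the largest factorization norm of $\lceil m/C\rceil$ columns. No incoherence, eigengap or balance is assumed. This gives $\tilde O(Cn/m)$ for differences of bounded positive semi-definite kernels, and $\tilde O(n\sqrt{C/m})$ for all bounded kernels when $m\ge C$. For large $n$, the second rate is optimal up to logarithms, even among algorithms that choose $nm$ entries adaptively. We also analyze a suitably regularized Nyström formula. For every bounded kernel it matches, up to logarithms, any worst-case cut-norm rate $m^{-\alpha}$, $\alpha\le 1$, of the best rank-$m$ approximation. Finally, we find the exact parameter threshold at which the neural (tanh) kernel, in unrestricted dimension, loses the $1/m$ rate of low rank approximation. Our guarantees concern the objective function, not the time needed to minimize it.

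## 1 Introduction

Large collections of images, documents and biological sequences are usually unlabeled, and clustering is often the first step in exploring them. In many of these collections the natural description of the data is a similarity between pairs of objects. Kernel *k*-means [2] works directly with such a similarity $\kappa$, through the dissimilarity

$$d_\kappa^2(x,y)=\kappa(x,x)+\kappa(y,y)-2\kappa(x,y).$$

Its main cost is the $n\times n$ kernel matrix.

Chitta, Jin, Havens and Jain [1] avoid this cost with *approximate kernel k-means* (aKKm). They sample $m$ points, which we call landmarks, and confine the cluster centers to their span. This amounts to using the Nyström approximation [3]. For a positive semi-definite (PSD) kernel with $\kappa(x,x)\le1$, their analysis bounds the expected increase in the error of a fixed partition by $Cn/m$. The rate $1/m$ is much faster than the $1/\sqrt m$ of ordinary sampling, and its proof relies on orthogonal projection in a Hilbert space.

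Many similarities used in practice are indefinite [4], so no such projection exists. One example is the neural kernel $\tanh(ax^\top y+b)$ [5], which is used for the MNIST experiment in [1] itself. This raises the question of which kernels can be clustered accurately from a few random columns, and at what rate.

We answer the question in terms of one quantity. Let $\gamma_t$ be the largest factorization norm of $t$ columns of the kernel matrix (Section 2.4). **For every symmetric kernel matrix, $m$ uniformly sampled columns determine the clustering errors of all partitions to within $\tilde O(\gamma_{\lceil m/C\rceil}\,Cn/m)$, with high probability** (Theorem 2). The hidden logarithms do not involve $n$. In particular, the rate of [1] holds for every difference of two bounded PSD kernels, and the decomposition need not be known.

For general bounded kernels and $m\ge C$, the bound is $\tilde O(n\sqrt{C/m})$. Once $n$ exceeds a constant multiple of $Cm$, no algorithm with the same number of kernel evaluations improves on this by more than logarithms (Theorem 3).

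We also show that regularizing the matrix inverse in aKKm gives an explicit rank-$m$ approximation with cut-norm error $\tilde O(\gamma_mn^2/m)$, when the regularizer is matched to $\gamma_m$ (Theorem 1). For each bounded kernel, this is within logarithms of the average of the best worst-case errors of ranks $0,\dots,m-1$ (Theorem 4). For the neural kernel on a ball of radius $R$ in unrestricted dimension, rank-$m$ approximation at rate $\tilde O(1/m)$ is possible when $aR^2<\sqrt{b^2+\pi^2/4}$, and impossible when the inequality is reversed (Theorem 5).

## 2 Background

We review earlier work on sampling kernel matrices, and then define the objective and the quantities $\gamma_t$.

### 2.1 Large scale kernel clustering

For PSD kernels, the analysis of [1] has been extended to relative error by Musco and Musco [6] and by Wang, Gittens and Mahoney [7]. Calandriello and Rosasco [8] extended it to statistical risk. Fernandez, Woodruff and Yasuda [9] proved that a $(1+\epsilon)$-approximate partition requires $\Omega(nC/\epsilon)$ kernel evaluations, which matches the rate $C/m$. All these upper bounds use positivity.

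### 2.2 Indefinite kernels

Adding a multiple of the identity makes a kernel matrix PSD without changing the best partition into $C$ nonempty clusters [10]. However, the shift can be of order $n$, and the bound of [1] grows with the diagonal.

Gisbrecht and Schleif [11], Oglic and Gärtner [12], and Cai, Nagy and Xi [13] study the Nyström method for indefinite kernels. Nakatsukasa and Park [14] show that its error can be unbounded, and analyze a truncated variant under rapid spectral decay. Chen et al. [15] compute the core matrix by sketched least squares once good columns are available. Chiu and Demanet [16] regularize the core under uniform sampling, assuming incoherent singular vectors. Regularization is therefore not new. Our contribution is an analysis that needs neither incoherence nor spectral decay.

Additive approximation of general bounded matrices goes back to Frieze and Kannan [17]. Recently, Bhattacharjee, Musco and Rutkowski [18] approximated the eigenvectors of such matrices from sampled columns. We know of no earlier result that gives the rate $1/m$ for uniform sampling on all differences of bounded PSD kernels. Example 2 shows that this rate is false in the spectral norm.

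### 2.3 Kernel *k*-means

Let $K\neq 0$ be the symmetric matrix with entries $K_{ij}=\kappa(x_i,x_j)$. A partition $U$ has indicator vectors $u_1,\dots,u_C\in\{0,1\}^n$ and cluster sizes $n_k$. Empty clusters are allowed and are omitted from sums. For a symmetric matrix $A$, put

$$G_A(U)=\sum_k \frac{u_k^\top Au_k}{n_k}.$$

The clustering error is

$$\mathcal L(U)=\operatorname{tr}(K)-G_K(U)=\sum_k\frac1{2n_k}\sum_{i,j\in\text{cluster }k}d^2_\kappa(x_i,x_j). \tag{1}$$

This is the usual objective when $K$ is PSD, and the pairwise clustering cost of [10] in general.

The landmarks $s_1,\dots,s_m$ are drawn independently and uniformly from $[n]$. As in [1], $K_B\in\mathbb R^{n\times m}$ holds the sampled columns, and $\hat K\in\mathbb R^{m\times m}$ holds the similarities among the landmarks.

For $v\in\mathbb R^n$, write $\hat v=(v_{s_1},\dots,v_{s_m})$. Let $v^*_q$ be the $q$-th largest absolute entry of $v$, and let $\|v\|_{(s)}=\sum_{q\le s}v_q^*$. We write $\|A\|_*$ for the trace norm, and

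$$\|A\|_{\infty\to1}=\max_{\|x\|_\infty\le 1}\|Ax\|_1 .$$

The latter is within a factor of 4 of the cut norm.

Throughout, $\delta\in(0,1)$ is a failure probability and $\ell=\ln(3m/\delta)$. The notation $\tilde O$ hides powers of $\ell$, and $c$ denotes an absolute constant that may change between occurrences.

### 2.4 Factorization norms

The factorization norm of a matrix, often called its $\gamma_2$ norm, is

$$\Gamma(A)=\min\Big\{\max_i\|a_i\|_2\,\max_j\|b_j\|_2\;:\;A_{ij}=a_i^\top b_j\Big\}.$$

It does not increase when rows or columns are deleted, repeated, negated or set to zero. It is submultiplicative under the entrywise product. It also satisfies [19]

$$\Gamma(A)=\max_{p,q}\big\|\operatorname{diag}(p)^{1/2}A\operatorname{diag}(q)^{1/2}\big\|_*, \tag{2}$$

where $p$ and $q$ range over probability vectors. We define the nondecreasing sequence

$$\gamma_t=\max\{\Gamma(A): A\text{ consists of at most }t\text{ columns of }K\}.$$

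Note that $\gamma_1=\max_{ij}|K_{ij}|$.

**Proposition 1.** *For positive integers $j,t$, we have $\gamma_{jt}\le\sqrt j\,\gamma_t$. If $K=K_+-K_-$ with $K_+$ and $K_-$ PSD, then $\gamma_t\le\max_i(K_++K_-)_{ii}$ for all $t$.*

*Proof.* Split the columns into $j$ groups of at most $t$. Factor each group with column vectors of norm at most 1 and row vectors of norm at most $\gamma_t$. Placing these factorizations in orthogonal subspaces proves the first claim. For the second, let $\phi_i^\pm$ be Gram vectors of $K_\pm$, and take $a_i=(\phi_i^+,\phi_i^-)$ and $b_j=(\phi_j^+,-\phi_j^-)$. ∎

## 3 Regularized Approximate Kernel *k*-means

The direct approach is to run aKKm unchanged, replacing $K$ by $K_B\hat K^\dagger K_B^\top$. The instability noted in [14] can then destroy the clustering.

**Example 1.** Let $n\ge 3$ be odd, let $w\in\{\pm1\}^{n-1}$ have sum zero, and let $0<\eta<1/(8n)$. Take $C=2$ and

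$$K=\begin{pmatrix}ww^\top+\eta\mathbf 1\mathbf 1^\top&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix},\qquad \Gamma(K)\le4 .$$

Suppose the landmarks include both signs of $w$ and miss the last point. Then $K_B\hat K^\dagger K_B^\top=K+\eta^{-1}e_ne_n^\top$. Since $|G_K|\le 2n$, the best partition for this matrix isolates the last point. That partition has $G_K<1$, whereas splitting by $w$ gives $G_K\ge n-1$. The excess error is at least $n-2$.

We replace the inverse by a regularized inverse. For $\rho>0$, define

$$\tilde K=K_B\,\hat K(\hat K^2+\rho^2I)^{-1}K_B^\top,\qquad \tilde{\mathcal L}(U)=\operatorname{tr}(K)-G_{\tilde K}(U). \tag{3}$$

We call a partition *$\beta$-balanced* if each nonempty cluster has at least $\beta n/C$ points.

> **Algorithm 1: Regularized aKKm**
>
> **Input:** the data, $\kappa$, $m$, $C$, $\rho$, and $\beta\in(0,1]$.
> 1. Sample $m$ landmarks and compute $K_B$ and $\hat K$.
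> 2. Form $\tilde K$ in the factored form (3).
> 3. Return a $\beta$-balanced partition that minimizes $\tilde{\mathcal L}$.

The usual analysis would now bound $K-\tilde K$ in the spectral norm. No choice of core matrix gives the rate $1/m$ in that norm.

**Example 2.** Let $K$ be the adjacency matrix of the complete bipartite graph between a set $T$ of $n/(2m)$ points and its complement. Then $K$ has rank 2 and $\Gamma(K)\le2$. With probability at least $1/2$, no landmark lies in $T$. Every matrix $K_BMK_B^\top$ then vanishes outside $T\times T$. Its error is at least $n/(2\sqrt m)$ in the spectral norm, and at least $n^2/(4m)$ in the $\infty\to1$ norm.

We will therefore analyze (3) in the $\infty\to1$ norm.

## 4 Approximate Kernel *k*-means with Fitted Centers

The $\infty\to1$ norm controls large clusters well, but small clusters poorly. Our second method handles all cluster sizes and has no regularization parameter.

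The average similarities between cluster $k$ and the landmarks form the observed vector $g_k=K_B^\top u_k/n_k$. We look for a combination of landmarks that reproduces this vector. Put $t_k=\lceil n_km/n\rceil$, the expected number of landmarks in the cluster, rounded up. If $n_k\ge n/m$, choose

$$\alpha_k\in\operatorname*{arg\,min}_{\|\alpha\|_1\le16}\ \|g_k-\hat K\alpha\|_{(t_k)}. \tag{4}$$

Otherwise put $\alpha_k=0$. The estimated clustering error is

$$\hat{\mathcal L}(U)=\operatorname{tr}(K)-\sum_ku_k^\top K_B\alpha_k. \tag{5}$$

As in [1], each center is a combination of landmarks. The fit (4) takes the place of orthogonal projection.

> **Algorithm 2: aKKm with fitted centers**
>
> **Input:** the data, $\kappa$, $m$ and $C$.
> 1. Sample $m$ landmarks and compute $K_B$ and $\hat K$.
> 2. Score candidate partitions by (4) and (5).
> 3. Return a partition that minimizes $\hat{\mathcal L}$.

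## 5 Analysis of the Two Methods

We first count the operations, then bound the clustering error, and finally examine whether the dependence on $m$ can be improved.

### 5.1 Computational complexity

Both methods use $nm$ kernel evaluations. The term $\operatorname{tr}(K)$ is constant and is not needed for the minimization. Forming (3) takes $O(nm^2+m^3)$ operations, as in aKKm.

Both objectives depend on $U$ only through the pairs $(n_k,g_k)$. These can be computed in $O(nm)$ time, and updated in $O(m)$ time when one point moves. Problem (4) is a linear program with $O(m)$ variables and constraints, because

$$\|y\|_{(t)}=\min_{\mu\ge0}\Big\{t\mu+\sum_i(|y_i|-\mu)_+\Big\}.$$

We do not claim an efficient implementation of the exact minimization in Step 3. Minimizing (1) is NP-hard already for PSD kernels [20]. Our error bounds hold uniformly over partitions, so they also apply to the candidates produced by any search heuristic.

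### 5.2 Clustering error

The first step shows that every mixture of columns is uniformly close to a short average of columns. We use the following consequence of Banaszczyk's theorem [21], stated in [22]. There is an absolute constant $c_0$ such that every matrix $A$ with $M$ rows has a sign vector $\chi$ with

$$\|A\chi\|_\infty\le c_0\,\Gamma(A)\sqrt{\ln 2M}. \tag{6}$$

The halving argument below is standard in discrepancy theory. Phillips and Tai [23] apply it to PSD kernels.

**Lemma 1.** *Let $A$ be a matrix with $M$ rows, obtained by selecting rows and columns of $K$, possibly with repetition. Call a vector an atom if it is zero, a column of $A$, or the negative of a column. For every $t\ge1$ and every $b$ with $\|b\|_1\le1$, some average $w$ of $t$ atoms satisfies*

$$\|Ab-w\|_\infty\le3c_0\sqrt{\ln 2M}\;\frac{\gamma_t}t .$$

*Proof.* By rounding $b$, we can approximate $Ab$ arbitrarily well by an average of $2^Jt$ atoms, with $J$ large.

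Given $2k$ atoms, color them using (6). Keep the smaller color class and pad it with zeros to size $k$. The new average differs from the old one by $1/(2k)$ times the signed sum, up to sign. The change in each coordinate is thus at most $c_0\sqrt{\ln 2M}\,\gamma_{2k}/(2k)$.

Repeat until $t$ atoms remain. By Proposition 1, the total change is at most

$$c_0\sqrt{\ln 2M}\;\frac{\gamma_t}{t}\sum_{j\ge1}2^{-j/2}.$$

The sum is less than 3, which leaves room for the initial rounding. ∎

The next lemma replaces positivity in all that follows. It says that a combination of columns cannot be large on the data unless it is also large on the landmarks. The combination may depend on the landmarks. Define

$$\mathcal V=\{Kx+K_Bz:\ \|x\|_1\le1,\ \|x\|_\infty\le m/n,\ \|z\|_1\le1\}.$$

**Lemma 2.** *There is $\Lambda=c\,\ell^{5/2}\ge1$ such that the following holds with probability at least $1-\delta$. For all $\lambda>0$, all $v\in\lambda\mathcal V$ and all $s\in[n]$,*

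$$\|v\|_{(s)}\le\frac{8n}m\Big(\|\hat v\|_{(t)}+\lambda\Lambda\gamma_t\Big),\qquad t=\lceil sm/n\rceil. \tag{7}$$

*Proof.* We use the double-sample method [24], with additional samples of both rows and columns. By scaling, take $\lambda=1$. Every $v\in\mathcal V$ has $\|v\|_\infty\le2\gamma_1$. Put

$$N=8m^5,\qquad h=\ln(2N+4m+1),\qquad q_0=4h+4\ln(2m/\delta)\le c\ell .$$

For $q\in[m]$, let $r=\lfloor q/q_0\rfloor$ and

$$\Delta_q=\begin{cases}2\gamma_1,&r=0,\\[2pt] 2\gamma_1/m+18c_0\sqrt{\ln4m}\;\gamma_r/r,&r\ge1.\end{cases}$$

In the first case $q<q_0$, and in the second $q/(2q_0)\le r\le q$. So in both cases

$$\Delta_q\le c\,\ell^{3/2}\gamma_q/q. \tag{8}$$

Let $\mathcal E_q$ be the event that some $v\in\mathcal V$ has more than $8qn/m$ entries with $|v_i|>\hat v^*_q+\Delta_q$. We claim that $\Pr(\mathcal E_q)\le\delta/m$. The event is empty if $r=0$ or $8q\ge m$, so assume otherwise.

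*Step 1: additional samples.* Draw $2m$ independent uniform indices, and designate a uniformly random half of them as the landmarks. Call the other half the test rows. Draw $N$ further independent uniform indices $j_1,\dots,j_N$. The landmarks, the test rows and the $j_l$ are independent samples.

Let $A$ be the submatrix of $K$ whose rows are the $2m$ indices and whose columns are all $2m+N$ indices. Let $\mathcal W$ consist of the vectors $3w$, where $w$ is an average of $r$ atoms of $A$. Then $|\mathcal W|\le e^{hr}\le e^{q/4}$.

For each vector in $\mathcal W$, mark the $4q$ rows on which it is largest in absolute value, breaking ties by position. Let $\mathcal F$ be the event that some vector in $\mathcal W$ has fewer than $q$ landmarks among its marked rows.

Condition on the $2m+N$ indices, but not on the choice of the half. This fixes $\mathcal W$ and the marks. For each vector, the number of marked landmarks is hypergeometric, with $4q$ draws and mean $2q$. By Hoeffding's inequality [25], it is below $q$ with probability at most $e^{-q/2}$. Hence

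$$\Pr(\mathcal F)\le e^{-q/4}\le\delta/(2m).$$

*Step 2: $\Pr(\mathcal F\mid\mathcal E_q)\ge1/2$.* Fix landmarks for which $\mathcal E_q$ holds, and fix a witness $v=Kx+K_Bz$. Put $\tau=\hat v_q^*$.

The number of test rows with $|v_i|>\tau+\Delta_q$ is binomial with mean above $8q$. By the Chernoff bound, it is at least $4q$ except with probability $e^{-q}\le e^{-4}$.

Next, $|nx_j|\le m$ for every $j$. By Hoeffding's inequality and a union bound, except with probability $(4m+1)e^{-4m}<0.1$, we have

$$\frac nN\sum_l|x_{j_l}|\le2,\qquad \Big|\frac nN\sum_lK_{ij_l}x_{j_l}-(Kx)_i\Big|\le\frac{\gamma_1}m\quad\text{for all }2m\text{ rows }i .$$

Suppose that both good events occur. On the $2m$ rows, $v$ is then within $\gamma_1/m$ of $Ab$ for some $b$ with $\|b\|_1\le3$. By Lemma 1, it is within $\Delta_q/2$ of some $w\in\mathcal W$.

The inequality $|w_i|>\tau+\Delta_q/2$ therefore holds on at least $4q$ test rows and on fewer than $q$ landmarks. All marked rows of $w$ satisfy it, so $\mathcal F$ occurs. This completes Step 2. Together with Step 1, it proves the claim.

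*Step 3: summation.* With probability at least $1-\delta$, no $\mathcal E_q$ occurs. Then $v^*_{\lceil y\rceil}\le\hat v_q^*+\Delta_q$ for every $v\in\mathcal V$ and every real $y$ with $8qn/m<y\le n$.

Split the integral $\|v\|_{(s)}=\int_0^sv^*_{\lceil y\rceil}\,dy$ into intervals of length $8n/m$. On the first interval, use $\|v\|_\infty\le2\gamma_1$. We obtain

$$\|v\|_{(s)}\le\frac{8n}m\Big(2\gamma_1+\|\hat v\|_{(t)}+\sum_{q\le t}\Delta_q\Big).$$

By (8), the last sum is at most $c\,\ell^{3/2}(1+\ln m)\gamma_t$. This gives (7). ∎

Each of the next two proofs uses (7) twice. The first use shows that a center can be fitted on the landmarks. The second shows that the fit extends to all the data.

**Theorem 1.** *Let $K$ be any symmetric matrix. With probability at least $1-\delta$, for every $\rho\ge\Lambda\gamma_m$,*

$$\|K-\tilde K\|_{\infty\to1}\le192\,\rho\,\frac{n^2}m .$$

*Proof.* Assume (7). Fix $x$ with $\|x\|_\infty\le1$, and put $g=K_B^\top x$ and $H=(\hat K^2+\rho^2I)^{1/2}$. For any $z\in\mathbb R^m$, apply (7) to $K_Bz$ with $s=n$ and $\lambda=\|z\|_1$:

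$$g^\top z\le\|K_Bz\|_1\le\frac{8n}m\big(\|\hat Kz\|_1+\rho\|z\|_1\big)\le\frac{12n}{\sqrt m}\|Hz\|_2 .$$

It follows that $\|H^{-1}g\|_2\le12n/\sqrt m$.

Let $\alpha=\hat KH^{-2}g$, so that $g-\hat K\alpha=\rho^2H^{-2}g$. Both $\hat KH^{-1}$ and $\rho H^{-1}$ have spectral norm at most 1. Therefore

$$\|\alpha\|_1\le12n,\qquad\|g-\hat K\alpha\|_1\le12\rho n .$$

The vector $v=(K-\tilde K)x=Kx-K_B\alpha$ lies in $12n\,\mathcal V$. By the symmetry of $K$, we have $\hat v=g-\hat K\alpha$. A second application of (7) gives

$$\|v\|_1\le\frac{8n}m(12\rho n+12\rho n). \qquad ∎$$

**Corollary 1.** *On the event of Theorem 1, and for $\rho\ge\Lambda\gamma_m$, every $\beta$-balanced partition satisfies*

$$|\tilde{\mathcal L}(U)-\mathcal L(U)|\le\frac{192\rho}\beta\cdot\frac{Cn}m .$$

*The output of Algorithm 1 is within twice this amount of the best $\beta$-balanced partition.*

*Proof.* Let $E=K-\tilde K$, let $\sigma_k$ be the sign of $u_k^\top Eu_k$, and let the $\xi_k$ be independent random signs. Then

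$$\sum_k|u_k^\top Eu_k|=\mathbb E\Big[\Big(\sum_k\xi_k\sigma_ku_k\Big)^{\!\top}E\Big(\sum_k\xi_ku_k\Big)\Big]\le\|E\|_{\infty\to1}.$$

Now use $n_k\ge\beta n/C$. ∎

Our main result removes the balance condition. It also replaces $\gamma_m$ by the smaller quantity $\gamma_{\lceil m/C\rceil}$.

**Theorem 2.** *Let $K$ be any symmetric matrix. With probability at least $1-\delta$, simultaneously for all $C$ and all partitions $U$ into at most $C$ clusters,*

$$|\hat{\mathcal L}(U)-\mathcal L(U)|\le512\,\Lambda\,\gamma_{\lceil m/C\rceil}\,\frac{Cn}m .$$

*The output of Algorithm 2 is within twice this amount of $\min_U\mathcal L(U)$.*

*Proof.* Assume (7). We first show that each nonempty cluster satisfies

$$\Big|\frac{u_k^\top Ku_k}{n_k}-u_k^\top K_B\alpha_k\Big|\le256\,\Lambda\gamma_{t_k}\frac nm. \tag{9}$$

If $n_k<n/m$, the left side is at most $n_k\gamma_1$, and (9) holds.

Otherwise write $s=n_k$, $t=t_k$ and $x=u_k/s$. Then $t\le2sm/n$, $\|x\|_1=1$ and $\|x\|_\infty\le m/n$. The dual ball of $\|\cdot\|_{(t)}$ is

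$$Z=\{z:\|z\|_\infty\le1,\ \|z\|_1\le t\}.$$

By the minimax theorem, the optimal value of (4) equals

$$\max_{z\in Z}\ \big(g_k^\top z-16\|\hat Kz\|_\infty\big).$$

For $z\in Z$, apply (7) to $K_Bz$ with $\lambda=t$:

$$g_k^\top z=x^\top K_Bz\le\frac{\|K_Bz\|_{(s)}}s\le\frac{8nt}{ms}\big(\|\hat Kz\|_\infty+\Lambda\gamma_t\big)\le16\|\hat Kz\|_\infty+16\Lambda\gamma_t .$$

Hence $\|g_k-\hat K\alpha_k\|_{(t)}\le16\Lambda\gamma_t$.

The vector $v=Kx-K_B\alpha_k$ lies in $16\mathcal V$, and $\hat v=g_k-\hat K\alpha_k$. By (7),

$$|u_k^\top v|\le\|v\|_{(s)}\le\frac{8n}m\cdot32\Lambda\gamma_t,$$

which is (9).

Finally, put $\bar t=\lceil m/C\rceil$. Proposition 1 gives

$$\gamma_{t_k}\le\lceil t_k/\bar t\,\rceil\,\gamma_{\bar t}\le(Cn_k/n+1)\,\gamma_{\bar t}.$$

Thus $\sum_k\gamma_{t_k}\le2C\gamma_{\bar t}$. Summing (9) over the clusters finishes the proof. ∎

Proposition 1 now yields the two principal cases.

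**Corollary 2.** *With probability at least $1-\delta$, the excess error of Algorithm 2 is*

1. *$\tilde O(Cn/m)$, if $K=K_+-K_-$ with $K_\pm$ PSD and $(K_++K_-)_{ii}\le1$ for all $i$;*
2. *$\tilde O(n\sqrt{C/m})$, if $|K_{ij}|\le1$ for all $i,j$ and $m\ge C$.*

The algorithm is the same in both cases, and it does not need to know which one holds.

### 5.3 Parameter sensitivity

The sample size $m$ governs both cost and accuracy. It is natural to ask whether a more careful use of the same budget could do better. We first compare with arbitrary algorithms.

**Theorem 3.** *Let $m\ge C\ge2$ and $n\ge cCm$, for a sufficiently large absolute constant $c$. Consider any randomized algorithm that adaptively reads at most $nm$ entries of $K$ and returns a partition $U$ into at most $C$ clusters. There is a symmetric $K$ with entries in $[-1,1]$ for which*

$$\mathbb E\,\mathcal L(U)-\min_{U'}\mathcal L(U')\ge\frac n{130}\sqrt{\frac Cm}.$$

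These matrices have $\gamma_{\lceil m/C\rceil}\le\sqrt{2m/C}$. By scaling, Theorem 2 is therefore optimal up to logarithms on the class $\{K:\gamma_{\lceil m/C\rceil}\le\gamma\}$, for every $\gamma>0$ and this range of $n$, $m$ and $C$. Theorem 3 also shows that boundedness alone cannot give the rate of [1].

We next fix the kernel and compare with arbitrary low rank approximations. Let $\kappa$ be a bounded symmetric kernel, not identically zero. Let $\gamma_t(\kappa)$ be the supremum of $\gamma_t$ over all finite data sets, with repeated points allowed. Over the same data sets, define

$$\varepsilon_r(\kappa)=\sup\ \min_{\operatorname{rank}M\le r}\frac{\|K-M\|_{\infty\to1}}{n^2}.$$

Here $M$ may be chosen with full knowledge of $K$.

**Theorem 4.** *For every such kernel and every $t\ge 1$,*

$$\gamma_t(\kappa)\le c\ln(2t)\sum_{r=0}^{t-1}\varepsilon_r(\kappa). \tag{10}$$

*Consequently, with $\rho=\Lambda\gamma_m(\kappa)$, each data set satisfies, with probability at least $1-\delta$,*

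$$\frac{\|K-\tilde K\|_{\infty\to1}}{n^2}\le c\,\ell^{7/2}\cdot\frac1m\sum_{r=0}^{m-1}\varepsilon_r(\kappa).$$

*In particular, if $\varepsilon_r(\kappa)=O(r^{-\alpha})$ with $0<\alpha\le1$, the left side is $\tilde O(m^{-\alpha})$.*

Theorems 3 and 4 are proved in the appendix. Example 2 shows that the restriction $\alpha\le1$ is necessary. Within that range, no scheme for choosing landmarks has a better worst-case exponent than uniform sampling. This is consistent with the experiments in [1], where non-uniform sampling brought little benefit.

The norm in Theorem 4 is forced by the clustering problem. Suppose a symmetric $M$ of rank $r$ satisfies $|G_{K-M}(U)|\le\eta n$ for all partitions into at most two clusters. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, $E=\Pi(K-M)\Pi$ and $Q(T)=\mathbf 1_T^\top E\mathbf 1_T$. For a nonempty proper subset $T$,

$$G_{K-M}(\{T,T^c\})-G_{K-M}(\{[n]\})=\frac{n\,Q(T)}{|T|\,|T^c|},$$

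so $|Q(T)|\le\eta n^2/2$. For disjoint $T$ and $T'$, the quadratic form of $E$ at $\mathbf 1_T-\mathbf 1_{T'}$ equals $2Q(T)+2Q(T')-Q(T\cup T')$. Polarization then gives $\|E\|_{\infty\to1}\le5\eta n^2$. Since $K-E$ has rank at most $r+2$, a lower bound on $\varepsilon_{r+2}(\kappa)$ also limits every rank-$r$ substitute for the two-cluster objective.

## 6 The Neural Kernel

We now apply these results to $\kappa(x,y)=\tanh(ax^\top y+b)$, with $a>0$ and $b$ real. The domain is the ball of radius $R$ in $\ell_2$, so the dimension of the data is unrestricted. Constants in this section may depend on $aR^2$ and $b$.

**Theorem 5.**

1. *If $aR^2<\sqrt{b^2+\pi^2/4}$, then $\gamma_t(\kappa)=O(1)$. Hence Algorithm 2 has excess error $\tilde O(Cn/m)$, and (3) with $\rho=\Lambda\gamma_m(\kappa)$ has $\infty\to1$ error $\tilde O(n^2/m)$, with probability at least $1-\delta$.*
2. *If $aR^2>\sqrt{b^2+\pi^2/4}$, there are $0<\theta_1\le\theta_2<1/2$ such that $\gamma_t(\kappa)=\Omega(t^{\theta_1})$ and $\gamma_t(\kappa)=O(t^{\theta_2})$. Hence $\varepsilon_r(\kappa)\ge r^{-1+\theta_1/2}$ for infinitely many $r$. For $m\ge C$, Algorithm 2 has excess error $\tilde O(n(C/m)^{1-\theta_2})$ with probability at least $1-\delta$.*

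*Proof.* Put $f(u)=\tanh(aR^2u+b)$. Then $K$ is obtained by applying $f$ entrywise to a Gram matrix of factorization norm at most 1. The poles of $f$ are simple and nonreal, and the nearest ones have modulus $\sqrt{b^2+\pi^2/4}/(aR^2)$.

*Part 1.* The Taylor coefficients $f_j$ of $f$ are absolutely summable. By submultiplicativity, $\Gamma(K)\le\sum_j|f_j|$. The consequences follow from Theorems 1 and 2.

*Part 2, upper bound.* Since $f$ is analytic near $[-1,1]$, its Chebyshev coefficients are $O(\nu^{-j})$ for some $\nu>1$ [26, Theorem 8.1]. By the three-term recurrence, the absolute values of the monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$.

Truncate the expansion at degree $D$. The remainder has entries $O(\nu^{-D})$, so Proposition 1 gives

$$\gamma_t(\kappa)=O\big(3^D+\sqrt t\,\nu^{-D}\big).$$

Choosing $D=\lceil\ln\sqrt t/\ln(3\nu)\rceil$ gives $\theta_2=\ln3/(2\ln3\nu)<1/2$.

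*Part 2, lower bound.* Take the $2^d$ points $Rx/\sqrt d$ with $x\in\{\pm1\}^d$, and let $u(x)=d^{-1}\sum_ix_i$. For a complex function $F$ on the cube, let $F_S$, $S\subseteq[d]$, be its Fourier coefficients, and put $\|F\|_A=\sum_S|F_S|$. The eigenvalues of $K/2^d$ are the Fourier coefficients of $f(u)$. So (2) gives

$$\gamma_{2^d}(\kappa)\ge\|f(u)\|_A .$$

The norm $\|\cdot\|_A$ is submultiplicative and $\|u\|_A=1$. Hence any function of $u$ that is analytic near the closed unit disc has norm bounded independently of $d$.

Let $z_0$ be a pole with $|z_0|<1$. Let $P$ be the monic polynomial whose zeros are the other poles in the closed disc. Then $Pf$ is a nonzero multiple of $1/(u-z_0)$, plus a function analytic near the closed disc. It is therefore enough to show that $F=1/(u-z_0)$ has norm exponential in $d$.

Choose $\eta\in(0,1)$ so that $\zeta=(|z_0|+\eta)/(1-\eta)<1$, and let $D=\lfloor\eta d\rfloor$, with $d$ large. For a sequence $\phi$, write

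$$\psi_j=\frac jd\,\phi_{j-1}+\Big(1-\frac jd\Big)\phi_{j+1}-z_0\phi_j .$$

Set $\phi_{-1}=0$ and $\phi_0=1$. Determine $\phi_1,\dots,\phi_D$ by requiring $\psi_j=0$ for $0\le j<D$, and set $\phi_j=0$ for $j>D$.

Then $|\phi_{j+1}|\le\zeta\max(|\phi_j|,|\phi_{j-1}|)$, so $|\phi_j|\le\zeta^{j/2}$. Thus $\psi_j$ vanishes except at $j=D$ and $j=D+1$, where $|\psi_j|\le2\zeta^{(D-1)/2}$.

Multiplication by $u$ acts on Fourier coefficients by $(uF)_S=d^{-1}\sum_iF_{S\triangle\{i\}}$. Since $(u-z_0)F=1$,

$$1=\sum_S\phi_{|S|}\,\big((u-z_0)F\big)_S=\sum_S\psi_{|S|}F_S .$$

Hence $\|F\|_A\ge\frac12\zeta^{-(D-1)/2}$. By monotonicity in $t$, we get $\gamma_t(\kappa)=\Omega(t^{\theta_1})$ for some $\theta_1>0$.

If $\varepsilon_r(\kappa)<r^{-1+\theta_1/2}$ held for all large $r$, then (10) would give $\gamma_t(\kappa)=O(t^{\theta_1/2}\ln t)$, a contradiction. The statement about Algorithm 2 follows from Theorem 2. ∎

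For the values $a=0.0045$ and $b=0.11$ used in [1], Part 1 applies to every data set whose squared norms are at most 349.

## 7 Conclusions

Uniformly sampled columns support kernel *k*-means for every symmetric kernel, with accuracy controlled by the factorization norms of small sets of columns. Up to logarithms, the rate $C/m$ holds for differences of bounded PSD kernels, and the optimal rate for general bounded kernels is $\sqrt{C/m}$. A regularized Nyström formula attains any worst-case cut-norm exponent, up to 1, that low rank approximation can attain. For the neural kernel we located the threshold beyond which the exponent 1 is lost.

We have not optimized the constants or the logarithms, and we report no experiments. The exact exponent of the neural kernel above its threshold remains open, and we have not treated the threshold value itself. It would also be useful to know whether an explicit matrix, computed in polynomial time, can match Theorem 2 on unbalanced partitions.

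## Appendix

### Proof of Theorem 3

The instance is a planted partition with noisy similarities, as in Mazumdar and Saha [27]. The change of measure follows the bandit lower bound of Auer et al. [28].

Put $\theta=\sqrt{C/(1000m)}$. Draw labels $\sigma_i\in[C]$ independently and uniformly, and let $P_{ij}=\mathbf 1[\sigma_i=\sigma_j]$. Given the labels, let $K_{ij}=K_{ji}\in\{\pm1\}$ be independent for $i<j$, with mean $\theta P_{ij}$. Set $K_{ii}=\theta$.

The matrix $W=K-\theta P$ has independent, bounded, centered entries above the diagonal. Hence $\mathbb E\|W\|_2\le c\sqrt n$ [29, Section 4.4]. Every partition has $|G_W|\le C\|W\|_2$, and the planted partition has $G_P=n$. The expected excess error is therefore at least

$$\theta\big(n-\mathbb E\,G_P(U)\big)-cC\sqrt n. \tag{11}$$

Let $J_i$ be a uniformly random member of the output cluster containing $i$. Then $\mathbb E\,G_P(U)=\sum_i\Pr(\sigma_{J_i}=\sigma_i)$. The events $J_i=i$ contribute at most $C$ to this sum.

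Fix $i$, and consider the following rule for guessing $\sigma_i$ when all the other labels are known. Run the algorithm, and abort if it tries to read more than $20m$ entries involving $i$. If it finishes and $J_i\ne i$, guess $\sigma_{J_i}$. In any run, at most $n/10$ indices are involved in more than $20m$ queries. Therefore

$$\mathbb E\,G_P(U)\le C+\frac n{10}+\sum_i\Pr(\text{the rule guesses }\sigma_i).$$

We may assume that no entry is read twice. Let $\mathbb P_k$ be the law of everything the rule observes, given $\sigma_i=k$. Let $\mathbb P_0$ be the law when the off-diagonal entries involving $i$ are unbiased. Let $Q_k$ count the queries $(i,j)$ with $j\neq i$ and $\sigma_j=k$, so that $\sum_kQ_k\le20m$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)=\tfrac12\ln\frac1{1-\theta^2}\cdot\mathbb E_0Q_k\le\theta^2\,\mathbb E_0Q_k .$$

Pinsker's inequality and concavity give

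$$\frac1C\sum_k\mathbb P_k(\text{guess}=k)\le\frac1C+\sqrt{\frac{10m\theta^2}C}\le0.6 .$$

Thus $\mathbb E\,G_P(U)\le C+0.7n$. When $n$ is a sufficiently large multiple of $Cm$, (11) is at least $\theta n/4\ge(n/130)\sqrt{C/m}$. Some fixed $K$ attains at least this average. ∎

### Proof of Theorem 4

We need the factorization form of Grothendieck's theorem.

**Lemma 3** ([30, Theorem 2.1]). *For every real matrix $D$, there are probability vectors $p,q$ such that, for all $x,y$,*

$$|x^\top Dy|\le2\|D\|_{\infty\to1}\Big(\sum_ip_ix_i^2\Big)^{1/2}\Big(\sum_jq_jy_j^2\Big)^{1/2}.$$

Let $A$ consist of at most $t$ columns of a kernel matrix. Choose rational weights in (2) that attain at least $0.9\,\Gamma(A)$, and let $N$ be their common denominator. Repeating rows and columns in proportion to these weights gives an $N\times N$ matrix $A'$ with

$$\|A'\|_*\ge0.9N\,\Gamma(A),\qquad\Gamma(A')\le\Gamma(A),\qquad\operatorname{rank}A'\le t .$$

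The matrix $A'$ is a block of the kernel matrix of $2N$ points. Put $J=\lceil\log_2(t+1)\rceil$ and $M_J=A'$. For $0\le j<J$, choose $M_j$ of rank at most $2^j-1$ with

$$\|A'-M_j\|_{\infty\to1}\le4N^2\varepsilon_{2^j-1}(\kappa).$$

Then $M_0=0$, so $A'=\sum_{j<J}D_j$ with $D_j=M_{j+1}-M_j$. These differences satisfy

$$\operatorname{rank}D_j\le3\cdot2^j,\qquad\|D_j\|_{\infty\to1}\le8N^2\varepsilon_{2^j-1}(\kappa).$$

Apply Lemma 3 to each $D_j$. Delete every row and column whose weight exceeds $100J/N$ for some $j$. This removes at most $N/100$ rows and at most $N/100$ columns. On the remaining block, $D_j$ has spectral norm at most $1600JN\varepsilon_{2^j-1}(\kappa)$.

By (2) with uniform weights, the deleted rows of $A'$ have trace norm at most $N\Gamma(A)/10$. The same holds for the deleted columns. Bounding the trace norm of each remaining $D_j$ by its rank times its spectral norm, we get

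$$0.9\,\Gamma(A)\le0.2\,\Gamma(A)+4800J\sum_{j<J}2^j\varepsilon_{2^j-1}(\kappa).$$

The sequence $\varepsilon_r(\kappa)$ is nonincreasing and $2^{J-1}\le t$. So the last sum is at most $2\sum_{r<t}\varepsilon_r(\kappa)$, which proves (10). The remaining claims follow by substituting (10) into Theorem 1. ∎
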